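# A GREEDY ALGORITHM WITH $O(m)$ TERMS THAT MATCHES THE BEST $m$-TERM APPROXIMATION BY HALF-SPACES AND ReLU$^k$ NEURONS ON THE SPHERE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $\mathcal D$ be the dictionary of functions $(\theta\cdot x)_+^k$: characteristic functions of half-spaces for $k=0$, ReLU neurons for $k=1$. We work in $L_2$ on the sphere $S^d$ with a density bounded above and below or, with biases allowed, in $L_2$ on $\mathbb R^d$ with a weight comparable to $(1+|z|)^{-d-2k-1}$. We consider a greedy algorithm that keeps $N$ neurons and a polynomial of degree $k$, and exchanges at most $\binom{d+k}{k}+1$ neurons per step. For every $f$ and every $m\le cN$, its squared error after $j$ steps is at most
$$\sigma_m(f,\mathcal D)^2+(1-c/m)^j\|f\|^2$$
(Theorem 2.1). Here $c>0$ depends only on $d$, $k$, the bounds for the density and the weakness parameter of the algorithm. Nothing is assumed about the coefficients or the separation of the neurons. The same bound holds uniformly for arbitrarily fine nets of directions, where a step consists of polynomially many least squares problems.

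## 1. INTRODUCTION

Let $H$ be a real Hilbert space and $\mathcal D\subset H$ a dictionary. The best $m$-term approximation of $f\in H$ is
$$\sigma_m(f,\mathcal D):=\inf_{c_j\in\mathbb R,\ g_j\in\mathcal D}\Big\|f-\sum_{j=1}^m c_jg_j\Big\|,\qquad \sigma_0(f,\mathcal D):=\|f\|.$$
Temlyakov [T1] singled out the problem of finding an algorithm whose error is comparable with $\sigma_m(f,\mathcal D)$ for each individual $f$. He solved it for the Haar basis in $L_p$. For the redundant dictionary of characteristic functions of intervals he showed that the approximation classes are those of the Haar basis.

We address this problem for a multivariate version of the second dictionary,
$$g_\theta(x):=(\theta\cdot x)_+^k,\qquad \theta,x\in S^d .$$
For $k=0$ these are the characteristic functions of half-spaces. In general, an $m$-term sum is a neural network with one hidden layer of $m$ neurons.

Two kinds of earlier results are relevant. Those of the first kind compare a greedy algorithm with $\sigma_m(f,\mathcal D)$, assuming small coherence [L], the restricted isometry property [Z], or related stability conditions [T2], [SSZ], [AS]. Such conditions fail here already for two elements, since $g_\theta$ depends continuously on $\theta$. Those of the second kind apply to our dictionary but involve the sum of the absolute values of the coefficients. The Orthogonal Greedy Algorithm converges like $m^{-1/2}$ on the convex hull of $\pm\mathcal D$ [DT], [BCDD], and for ridge dictionaries Siegel and Xu [SX] improved this to $m^{-1/2-(2k+1)/(2d)}$. These bounds do not improve when $\sigma_m(f,\mathcal D)$ is much smaller.

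We also mention exact recovery for special continuous dictionaries [EGSH], near best adaptive tree approximation [BD], and inverse theorems for networks with prescribed quasi-uniform directions [LMSX]. We know of no earlier inequality, for $d\ge2$, that bounds the error of a greedy algorithm with $O(m)$ neurons by $\sigma_m(f,\mathcal D)$ for all $f$.

In Section 2 we describe an algorithm that inserts a bounded number of neurons and then deletes the least useful ones. It inserts two half-spaces at a time, or $d+2$ ReLU neurons. Its approximants $G_j$ have at most $Cm$ terms and satisfy
$$\|f-G_j\|^2\le\sigma_m(f,\mathcal D)^2+(1-c/m)^j\|f\|^2 .$$
The constant in front of $\sigma_m$ is one. It follows that a network of width $Cm$ which cannot be improved by such an exchange is at least as good as every network of width $m$. By contrast, ReLU networks can have spurious local minima in the usual sense [SS].

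The passage from an insertion estimate and a deletion estimate to an inequality of this form follows an idea of Shalev-Shwartz, Srebro and Zhang [SSZ] for well conditioned finite dictionaries; see also [AS]. Our insertion estimate is a block version of the submodularity ratio of Das and Kempe [DK]. The new point is that both estimates hold for ridge dictionaries with no conditioning at all.

We prove them in Section 3. The correlations $\theta\mapsto\langle\varphi,g_\theta\rangle$ essentially form a Sobolev space (see [B]). Orthogonality to the neurons already chosen means vanishing on a finite set. This property survives multiplication by smooth functions, however degenerate the set is, so correlations can be glued by a Whitney partition of unity. The argument is in the spirit of finiteness theorems in extension theory [F], [FIL], although it uses none of them.

Our constants depend on the dimension. Each step maximizes, up to a fixed factor, a function of a bounded number of directions. We do not treat $p\ne2$ or Lebesgue measure on a bounded domain of $\mathbb R^d$, $d\ge 2$.

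## 2. THE EXCHANGE GREEDY ALGORITHM FOR RIDGE DICTIONARIES

Fix integers $d\ge1$ and $k\ge0$. Let $S$ be the unit sphere in $\mathbb R^{d+1}$ with surface measure $dx$. Put $p:=(0,\dots,0,1)$ and $S_+:=\{x\in S:\ p\cdot x>0\}$. We consider
$$H:=L_2(\Omega,\rho\,dx),\qquad \Omega=S\ \text{ or }\ \Omega=S_+,\qquad \kappa^{-1}\le\rho\le\kappa .$$
Unless stated otherwise, constants depend only on $d,k,\kappa$.

The case $\Omega=S_+$ describes networks with biases. The substitution $x=(z,1)/(1+|z|^2)^{1/2}$, followed by multiplication by $(1+|z|^2)^{k/2}$, turns $g_\theta$ into $(\omega\cdot z+b)_+^k$, where $\theta=(\omega,b)$. It maps $H$ isometrically onto $L_2(\mathbb R^d)$ with a weight comparable to $(1+|z|)^{-d-2k-1}$, and every such weight arises in this way.

The set of directions $\Theta$ is either $S$ or an *$\eta$-net*. By this we mean a set $\Theta=-\Theta\subset S$ whose points are at mutual distances at least $\eta$ and come within $2\eta$ of every point of $S$. Here $0<\eta\le\eta_0(d,k)$, and no constant will depend on $\eta$. We put
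$$\mathcal D:=\{g_\theta:\ \theta\in\Theta\},\qquad K:=\binom{d+k}{k}+1 .$$

Let $\mathcal P$ be the space of homogeneous polynomials of degree $k$ in $x$. For finite $X\subset\Theta$ denote
$$V(X):=\mathcal P+\operatorname{span}\{g_\theta:\ \theta\in X\},\qquad e(X):=\|f-P_Xf\|^2,$$
where $P_X$ is the orthogonal projector onto $V(X)$. We have $\dim\mathcal P=K-1$, and $\mathcal P$ is spanned by the functions $(\theta\cdot x)^k=g_\theta+(-1)^kg_{-\theta}$. Hence an element of $V(X)$ is a network with at most $|X|+2K-2$ neurons.

**Exchange Greedy Algorithm.** Let $N\in\mathbb N$ and $0<t\le1$. Start from any $X_0\subset\Theta$ with $|X_0|\le N$, for instance the empty set. Given $X_j$, do the following.

1. Choose $Z\subset\Theta$, $|Z|\le K$, such that
$$e(X_j)-e(X_j\cup Z)\ge t\sup_{Z'\subset\Theta,\ |Z'|\le K}\big(e(X_j)-e(X_j\cup Z')\big).$$
2. Starting from $X_j\cup Z$, and as long as more than $N$ points remain, delete a point whose removal increases $e$ the least.
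3. If the resulting set has smaller $e$ than $X_j$, call it $X_{j+1}$. Otherwise put $X_{j+1}:=X_j$.

The choice in the first step is always possible if $t<1$ or $\Theta$ is finite.

**Theorem 2.1.** *There is $c=c(d,k,\kappa)\in(0,1)$ such that for every $f\in H$, every $j\ge0$ and every integer $1\le m\le ctN$,*
$$\|f-P_{X_j}f\|^2\le\sigma_m(f,\mathcal D)^2+\Big(1-\frac{ct}{m}\Big)^j\|f-P_{X_0}f\|^2 .$$

We derive it from two statements, which are proved in Section 3.

**Theorem 2.2.** *There is $A\ge1$ with the following property. Let $X,Y\subset\Theta$ be finite, $|Y|\le m$, and let $r\perp V(X)$. Put*
$$\gamma:=\sup_{Z\subset\Theta,\ |Z|\le K}\|P_{X\cup Z}\,r\| .$$
*Then $|\langle r,h\rangle|\le Am^{1/2}\gamma\|h\|$ for all $h\in V(X\cup Y)$.*

**Theorem 2.3.** *There is $B\ge1$ with the following property. Let $m\ge1$ and let $X,Y\subset S$ be finite, with $|Y|\le m$ and $|X|\ge Bm$. Then for any $g\in V(X)$ and $g^*\in V(Y)$ there is $x\in X$ such that*
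$$\operatorname{dist}\big(g,V(X\setminus\{x\})\big)^2\le\frac{B}{|X|}\|g-g^*\|^2 .$$

*Proof of Theorem 2.1.* Take $c:=(6\cdot4^KA^2B)^{-1}$. Fix $Y\subset\Theta$ with $|Y|\le m$ and $g^*\in V(Y)$, and put
$$\Delta_j:=e(X_j)-\|f-g^*\|^2 .$$
This sequence does not increase. It therefore suffices to prove that $\Delta_j>0$ implies
$$\Delta_{j+1}\le(1-ct/m)\Delta_j ,\tag{2.1}$$
and then to take the infimum over $g^*$.

Denote $g:=P_{X_j}f$, $r:=f-g$ and $h:=g^*-g$. Since $e(X_j)-e(X_j\cup Z)=\|P_{X_j\cup Z}r\|^2$, the supremum in the first step equals $\gamma^2$. By Theorem 2.2,
$$0<\Delta_j=2\langle r,h\rangle-\|h\|^2\le2Am^{1/2}\gamma\|h\|-\|h\|^2 .$$
Consequently,
$$\Delta_j\le A^2m\gamma^2,\qquad \|h\|\le2Am^{1/2}\gamma .\tag{2.2}$$

The insertion decreases $e$ by at least $t\gamma^2$. The new projection $g^{(0)}$ of $f$ satisfies
$$\|g^{(0)}-g^*\|\le\gamma+\|h\|\le3Am^{1/2}\gamma.$$
At most $K$ deletions follow. Let $g^{(1)},g^{(2)},\dots$ be the successive projections of $f$. Removing $x$ from the current set $X'$ increases $e$ by the squared distance from the current projection to $V(X'\setminus\{x\})$. As $|X'|>N\ge Bm$, Theorem 2.3 bounds the increase at each deletion by
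$$\|g^{(i)}-g^{(i+1)}\|^2\le\frac BN\|g^{(i)}-g^*\|^2 .$$
In particular, a deletion at most doubles the distance to $g^*$. The total increase of $e$ is thus at most
$$\frac BN\,9A^2m\gamma^2\sum_{i=0}^{K-1}4^i\le\frac{3\cdot4^KA^2Bm}{N}\gamma^2\le\frac t2\gamma^2 .$$
By (2.2) we have $\gamma>0$, so the new set is accepted, and
$$\Delta_{j+1}\le\Delta_j-\frac t2\gamma^2\le\Big(1-\frac{t}{2A^2m}\Big)\Delta_j .$$
This gives (2.1). $\square$

**Corollary 2.1.** *Let $X\subset\Theta$, $|X|=N$. Suppose that $e(X)$ cannot be decreased by replacing at most $K$ points of $X$ with other points of $\Theta$. Then*
$$\|f-P_Xf\|\le\sigma_m(f,\mathcal D),\qquad m\le cN/2 .$$

*Proof.* The algorithm with $X_0=X$ and $t=1/2$ never leaves $X$. Let $j\to\infty$ in Theorem 2.1. $\square$

The next corollary concerns the approximation classes used in [T1]. All of their rates are attained in a number of steps proportional to the number of neurons.

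**Corollary 2.2.** *Let $L\in\mathbb N$. For $n=0,1,\dots$ run $L2^n$ steps with $N=2^n$, starting from the set obtained at the preceding stage (the empty set for $n=0$). Let $\delta_n$ be the norm of the error after stage $n$. Then for $0<\alpha<L/2$ and $0<\beta\le\infty$,*
$$\Big(\sum_{n\ge0}(2^{\alpha n}\delta_n)^\beta\Big)^{1/\beta}\le C\Big(\|f\|^\beta+\sum_{n\ge0}\big(2^{\alpha n}\sigma_{2^n}(f,\mathcal D)\big)^\beta\Big)^{1/\beta},$$
*where $C$ depends also on $\alpha,\beta,L,t$.*

*Proof.* Put $m_n:=\lfloor ct2^n\rfloor$ and $\delta_{-1}:=\|f\|$. Then
$$\delta_n\le\sigma_{m_n}(f,\mathcal D)+2^{-L/2}\delta_{n-1}.$$
This is trivial if $m_n=0$, and otherwise follows from Theorem 2.1, because $ct/m_n\ge2^{-n}$. Iterate this inequality and apply the discrete Hardy inequality [T1, Lemma 3.4]. $\square$

**Remark 2.1.** If $\Theta$ is an $\eta$-net, a step with $t=1$ requires at most $|\Theta|^K+K(N+K)$ linear least squares problems. Thus, given the inner products, polynomially many arithmetic operations in $|\Theta|$ and $\log(1/\delta)$ produce $O(m)$ terms with squared error at most $\sigma_m(f,\mathcal D)^2+\delta\|f\|^2$. Exhaustive search examines $\binom{|\Theta|}{m}$ subsets.

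**Remark 2.2.** Theorem 2.1 also holds for the functions $(\theta\cdot x)_+^k$ in $L_2$ of the standard Gaussian measure on $\mathbb R^{d+1}$. Up to a constant factor, the subspace of positively homogeneous functions of degree $k$ is isometric to $L_2(S)$. The component of $f$ orthogonal to this subspace adds the same number to all squared errors.

**Remark 2.3.** Corollary 2.1 can fail for exchanges of a single point. Take $d=1$, $k=0$, $\Omega=S_+$. After a change of variable, $V(X)$ is the space of step functions in $L_2[0,1]$ with knots $X$. Here $K=2$, so the algorithm inserts the endpoints of one interval.

Let $X=\{i/(N+1)\}_{i=1}^N$, and let $g\in V(X)$ have a nonzero jump at each knot. Put $f:=g+H_I$, where $H_I$ is a normalized Haar function supported in the middle third of a cell. Then $P_Xf=g$ and $e(X)=1$, while $\sigma_3(f,\mathcal D)\le\|g\|$ is as small as we wish.

Let $X'$ arise by replacing one knot with a point $z$. If $z\notin I$, then $P_{X'}H_I=0$. If $z\in I$, then $\|P_{X'}H_I\|\le C(N|I|)^{1/2}$ and $\|P_{X'}g\|\le\|g\|-c(g,N)$ with $c(g,N)>0$. For small $|I|$ we get $\|P_{X'}f\|\le\|P_Xf\|$ in both cases, so no such exchange helps.

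## 3. INSERTION AND DELETION OF NEURONS

We begin by passing from $H$ to a Sobolev space. Denote
$$\lambda:=k+\tfrac12,\qquad s:=\lambda+\tfrac d2,\qquad \varepsilon:=(-1)^{k+1},$$
$$q_\theta(x):=2g_\theta(x)-(\theta\cdot x)^k=\operatorname{sign}(\theta\cdot x)(\theta\cdot x)^k .$$
In the definition of $V(X)$ we may replace $g_\theta$ by $q_\theta$. Note that $q_{-\theta}(x)=q_\theta(-x)=\varepsilon q_\theta(x)$.

Let $H^s$ be the Sobolev space on $S$, with
$$\|u\|_s^2:=\sum_{i\ge0}(i+1)^{2s}\|u^{[i]}\|_{L_2(S)}^2,$$
where $u^{[i]}$ is the spherical harmonic component of degree $i$. Put $Y_0:=\emptyset$ if $\Omega=S$ and $Y_0:=\{p,-p\}$ if $\Omega=S_+$. We call $u$ *flat* at $a$ if $u(\theta)=O(|\theta-a|^\lambda)$. Let $F$ be the space of those $u\in H^s$ that satisfy $u(-\theta)=\varepsilon u(\theta)$ and are flat at the points of $Y_0$. For $\varphi\in H$ define
$$R\varphi(\theta):=\langle\varphi,q_\theta\rangle,\qquad\theta\in S .$$

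**Lemma 3.1.** *The operator $R:H\to H^s$ is bounded and maps $\mathcal P^\perp$ into $F$. Every $u\in F$ equals $R\varphi$ for some $\varphi\in\mathcal P^\perp$ with $\|\varphi\|\le C\|u\|_s$.*

*Proof.* Let $T\psi(\theta):=\int_S\psi q_\theta\,dx$. By the Funk–Hecke formula (see, for instance, [B, Appendix D]), $T$ annihilates harmonics of degree $i\equiv k\pmod2$. It multiplies those of degree $i\equiv k+1\pmod 2$ by
$$\frac{C(d,k)}{\Gamma\big(\frac{k-i+2}{2}\big)\,\Gamma\big(\frac{k+i+d+1}{2}\big)} .$$
These numbers are nonzero, and their absolute values are of order $(i+1)^{-s}$. So $T$ is an isomorphism between the functions of parity $\varepsilon$ in $L_2(S)$ and those in $H^s$. We have $R\varphi=T(\rho\varphi)$, with $\rho\varphi$ extended by zero outside $\Omega$. Hence $R$ is bounded, and $R\varphi$ has parity $\varepsilon$.

If $\Omega=S$, take $\varphi:=\rho^{-1}T^{-1}u$. It is orthogonal to $\mathcal P$, whose elements have parity $-\varepsilon$.

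If $\Omega=S_+$, take $\varphi:=2\rho^{-1}T^{-1}u$ on $S_+$, so that $R\varphi=u$. It remains to show, for any $\varphi\in H$, that $\varphi\perp\mathcal P$ if and only if $R\varphi$ is flat at $p$. On $S_+$ the function $q_\theta-(\theta\cdot x)^k$ is supported in $\{\theta\cdot x\le0<p\cdot x\}$. This set has measure $O(|\theta-p|)$, and on it $|\theta\cdot x|\le|\theta-p|$. Therefore
$$R\varphi(\theta)=\langle\varphi,(\theta\cdot x)^k\rangle+O(|\theta-p|^\lambda).$$
The first term, divided by $\theta_{d+1}^k$, is a polynomial of degree at most $k$ in the local coordinates $\theta_i/\theta_{d+1}$, $i\le d$. It is flat at $p$ exactly when it vanishes identically, that is, when $\varphi\perp\mathcal P$. $\square$

It is convenient to have derivatives of integer order. Let $n$ be the odd one of the numbers $d+1$, $d+2$, and regard $S$ as a subset of $\mathbb R^n$. The number $\ell:=\lambda+n/2$ is an integer greater than $k$. Put
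$$W:=W_2^\ell(\mathbb R^n),\qquad \|w\|_W^2:=\sum_{|\alpha|\le\ell}\int|\partial^\alpha w|^2 .$$
By the Sobolev embedding and trace theorems, $W\subset C^{k,1/2}(\mathbb R^n)$, and restriction to $S$ maps $W$ boundedly into $H^s$.

We use the following standard extension operator. Parametrize a neighborhood of $S$ by $\theta\in S$ and normal coordinates $v\in\mathbb R^{n-d}$, $|v|<1/2$. Let $\psi$ be smooth, supported in $|v|<1/2$ and equal to one near zero, and set
$$Eu(\theta,v):=\sum_i\psi\big((i+1)v\big)u^{[i]}(\theta).$$
Orthogonality and the relation $2\ell-(n-d)=2s$ give $\|Eu\|_W\le C\|u\|_s$. In particular, $H^s\subset C^{k,1/2}(S)$. The normal derivatives of $Eu$ of orders $1,\dots,k$ vanish on $S$, because this is true for the partial sums. If $z^*$ is a point of $S$ nearest to $z\in\mathbb R^n$, Taylor's formula now gives
$$|Eu(z)-u(z^*)|\le C\|u\|_s|z-z^*|^\lambda .\tag{3.1}$$

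We also record a local estimate. Let $Q\subset\mathbb R^n$ be a ball or a cube of diameter $\delta$. Suppose that
$$|w|\le\delta^\lambda\ \text{ on }Q,\qquad \|\nabla^\ell w\|_{L_2(Q)}\le1,\qquad |\partial^\alpha\zeta|\le C\delta^{-|\alpha|},\quad|\alpha|\le\ell .$$
Then
$$\|\nabla^j(\zeta w)\|_{L_2(Q)}\le C\delta^{\ell-j},\qquad 0\le j\le\ell .\tag{3.2}$$
Indeed, $\|w\|_{L_2(Q)}\le C\delta^\ell$. It remains to use the Leibniz rule and the inequality for intermediate derivatives,
$$\|\nabla^jw\|_{L_2(Q)}\le C\big(\delta^{-j}\|w\|_{L_2(Q)}+\delta^{\ell-j}\|\nabla^\ell w\|_{L_2(Q)}\big).$$

Theorem 2.2 rests on the following gluing lemma. Its constant does not depend on the position of the points.

**Lemma 3.2.** *Let $Y\subset\mathbb R^n$ be finite and nonempty. Let $w_y\in W$, $y\in Y$, satisfy $\|w_y\|_W\le1$ and*
$$|w_y(z)-w_{y'}(z)|\le(|z-y|+|z-y'|)^\lambda,\qquad z\in\mathbb R^n,\quad y,y'\in Y .\tag{3.3}$$
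*Then there are smooth functions $\phi_y\ge0$ with $\sum_y\phi_y=1$ and $\phi_y(y)=1$ such that*
$$\Big\|\sum_{y\in Y}\phi_yw_y\Big\|_W\le C|Y|^{1/2}.$$

*Proof.* Take the Whitney decomposition of $\mathbb R^n\setminus Y$ into dyadic cubes $Q$, with its partition of unity $\{\zeta_Q\}$ (see [St, Ch. VI]). It has the following properties:

- $\operatorname{diam}Q\le\operatorname{dist}(Q,Y)\le4\operatorname{diam}Q$;
- the sides of touching cubes differ by a factor of at most $4$;
- $\zeta_{Q'}$ vanishes on $Q$ unless $Q'$ touches $Q$;
- $|\partial^\alpha\zeta_Q|\le C_\alpha(\operatorname{diam}Q)^{-|\alpha|}$.

As in the construction of net-trees [HM], choose increasing sets $Y^j\subset Y$, $j\in\mathbb Z$, where $Y^j$ is a maximal $2^{-j}$-separated subset of $Y$. For a cube $Q$ of side $2^{-j}$ let $y(Q)$ be a point of $Y^j$ nearest to $Q$. Then $\operatorname{dist}(y(Q),Q)\le C2^{-j}$. Put
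$$\phi_y:=\sum_{Q:\ y(Q)=y}\zeta_Q .$$
All cubes sufficiently close to a point $y\in Y$ have $y(Q)=y$. Hence the functions $\phi_y$ extend smoothly to $\mathbb R^n$, and $\phi_y=1$ near $y$.

Call $Q$ *mixed* if it touches a cube $Q'$ with $y(Q')\ne y(Q)$. We claim that there are at most $C|Y|$ mixed cubes. Let such a $Q$ have side $2^{-j}$. The distinct points $y(Q)$ and $y(Q')$ belong to $Y^{j+2}$ and lie within $C2^{-j}$ of $Q$. For a suitable $j_0=j_0(n)$ they cannot both belong to $Y^{j-j_0}$. So $Q$ lies within $C2^{-j}$ of a point of $Y^{j+2}\setminus Y^{j-j_0}$. A given point of $Y$ belongs to this difference for at most $j_0+2$ values of $j$. For each of these values it accounts for boundedly many cubes. This proves the claim.

Let $w:=\sum_y\phi_yw_y$. On a cube that is not mixed we have $w=w_{y(Q)}$. The integral of $|\nabla^\ell w|^2$ over all such cubes is therefore at most $C\sum_y\|w_y\|_W^2\le C|Y|$. On a mixed cube we have
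$$w=w_{y(Q)}+\sum_{Q'\text{ touching }Q}\zeta_{Q'}\big(w_{y(Q')}-w_{y(Q)}\big).$$
By (3.3) and (3.2), $\|\nabla^\ell w\|_{L_2(Q)}\le C$. Thus $\|\nabla^\ell w\|_2^2\le C|Y|$. Finally, $|w|^2\le\sum_y|w_y|^2$, so $\|w\|_2^2\le|Y|$. These two estimates control $\|w\|_W$. $\square$

*Proof of Theorem 2.2.* We may assume that $Y\ne\emptyset$. Put $\tilde Y:=Y\cup(-Y)\subset\Theta$. If $\Theta=S$, fix a positive $\eta\le\eta_0$ smaller than all distances between distinct points of $\tilde Y$. Thus, in both cases, $\tilde Y$ is $\eta$-separated and $\Theta$ comes within $2\eta$ of every point of $S$.

For each $y\in S$ there is a set $Z_y\subset\Theta$ of $K-1$ points within $C\eta$ of $y$, containing $y$ if $y\in\Theta$, such that
$$|v(x)|\le C\Big(\|v\|_s+\eta^{-\lambda}\max_{Z_y}|v|\Big)(|x-y|+\eta)^\lambda,\qquad v\in H^s,\quad x\in S .\tag{3.4}$$
To see this, use the orthogonal projection onto the tangent plane at $y$ as a chart on $\{|x-y|<1/2\}$. The points $L\eta\alpha$, where $\alpha\in\mathbb Z_+^d$ and $|\alpha|\le k$, are unisolvent for polynomials of degree at most $k$. Replace each of them by a nearest point of $\Theta$. If $L=L(d,k)$ is large and $\eta_0$ is small, the rescaled interpolation matrix still has a uniformly bounded inverse.

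On $Z_y$ the function $v$ differs from its Taylor polynomial of degree $k$ at $y$ by at most $C\|v\|_s\eta^\lambda$. So the coefficients of degree $j$ of this polynomial are at most $C\eta^{\lambda-j}$ times the first bracket in (3.4). Taylor's formula gives (3.4) for $|x-y|<1/2$. For the other $x$ it follows from $\|v\|_\infty\le C\|v\|_s$.

Now put $u:=Rr$. For $Z\subset\Theta$ with $|Z|\le K$ put $u_Z:=RP_{X\cup Z}\,r$. The element $P_{X\cup Z}\,r$ is orthogonal to $V(X)$ and has norm at most $\gamma$. By Lemma 3.1,
$$u_Z\in F,\qquad \|u_Z\|_s\le C\gamma,\qquad u_Z=0\ \text{ on }\pm X,\qquad u_Z=u\ \text{ on }Z .\tag{3.5}$$
Write $u_y:=u_{Z_y}$ for $y\in\tilde Y$. For $x\in\Theta$ the function $u_{Z_y\cup\{x\}}-u_y$ vanishes on $Z_y$ and takes the value $u(x)-u_y(x)$ at $x$. Hence (3.4) gives
$$|u(x)-u_y(x)|\le C\gamma(|x-y|+\eta)^\lambda,\qquad x\in\Theta .$$
For distinct $y,y'\in\tilde Y$ we have $\eta\le|x-y|+|x-y'|$, and therefore
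$$|u_y(x)-u_{y'}(x)|\le C\gamma(|x-y|+|x-y'|)^\lambda ,\qquad x\in\Theta.\tag{3.6}$$
This extends to every $x\in S$. Indeed, (3.4) with center $x$ says that $|v(x)|\le C(\eta^\lambda\|v\|_s+\max_{Z_x}|v|)$. We apply it to $v=u_y-u_{y'}$ and use (3.6) on $Z_x$.

Let $w_y:=Eu_y$. For $z\in\mathbb R^n$ and $y\in S$ we have $|z-z^*|\le|z-y|$ and $|z^*-y|\le2|z-y|$. By (3.1), (3.5) and (3.6), the functions $w_y$, $y\in\tilde Y$, satisfy the hypotheses of Lemma 3.2 up to the factor $C\gamma$. We obtain
$$w=\sum_{y\in\tilde Y}\phi_yw_y,\qquad\|w\|_W\le Cm^{1/2}\gamma .$$
The restriction of $w$ to $S$ vanishes on $\pm X$ and is flat at the points of $Y_0$, since every $u_y$ has these properties. It equals $u$ on $\tilde Y$, since $y\in Z_y$. Thus
$$v(\theta):=\tfrac12\big(w(\theta)+\varepsilon w(-\theta)\big)$$
belongs to $F$, agrees with $u$ on $X\cup Y$, and satisfies $\|v\|_s\le Cm^{1/2}\gamma$.

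By Lemma 3.1, $v=R\varphi$ with $\varphi\perp\mathcal P$ and $\|\varphi\|\le Cm^{1/2}\gamma$. Then $r-\varphi\perp V(X\cup Y)$. For $h\in V(X\cup Y)$ we conclude that
$$|\langle r,h\rangle|=|\langle\varphi,h\rangle|\le Cm^{1/2}\gamma\|h\| .\qquad\square$$

We turn to deletion. In the next lemma a measure is controlled only away from a small exceptional set. We extract from it a piece that is small on all of $W$.

**Lemma 3.3.** *There is $M=M(n,k)$ with the following property. Let $X,Y\subset\mathbb R^n$ be finite, $|X|=N\ge1$ and $|Y|\le N/(2M)$. Let $\mu$ be a finitely supported signed measure such that*
$$\Big|\int w\,d\mu\Big|\le\|w\|_W\quad\text{for all }w\in W\text{ vanishing near }Y .$$
*Then there are $x\in X$ and a smooth function $\zeta$, with $\zeta(x)=1$ and with support of diameter less than $1$, such that*
$$\Big|\int\zeta w\,d\mu\Big|\le CN^{-1/2}\|w\|_W\quad\text{for all }w\in W .$$

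*Proof.* By the Riesz theorem there is $U\in W$, $\|U\|_W\le1$, with $\int w\,d\mu=(U,w)_W$ for all $w$ vanishing near $Y$. The measure
$$d\nu:=\sum_{|\alpha|\le\ell}|\partial^\alpha U|^2dz$$
has mass at most one. Put $\tau:=2M/N$. Call an open ball *light* if it misses $Y$ and has $\nu$-measure at most $\tau$. If $w$ is compactly supported in a light ball, then
$$\Big|\int w\,d\mu\Big|\le\tau^{1/2}\|w\|_W .\tag{3.7}$$

For $x\in X$ let $r(x)$ be the supremum of the radii of light balls centered at $x$, with $r(x)=0$ for $x\in Y$. If $r(x)\ge1/8$ for some $x$, a standard bump in $B(x,1/8)$ has the required properties by (3.7). Assume from now on that $r(x)<1/8$ for all $x\in X$.

Each closed ball $\overline B(x,r(x))$ either meets $Y$ or has $\nu$-measure at least $\tau$. Go through these balls in order of increasing radius, and select a ball if it is disjoint from those selected before. At most $|Y|+1/\tau\le N/M$ balls are selected. Every $x\in X$ is within $2r(x)$ of the center of a selected ball. So there are a point $a$ and a set $G\subset X$, $|G|\ge M$, such that
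$$|x-a|\le2r(x),\qquad x\in G .\tag{3.8}$$

Let $D:=\binom{n+k}{k}$. Any bounded set in $\mathbb R^n$ is a union of $C(n)$ sets whose diameters are at least eight times smaller. Hence, if $M$ is large enough, there are sets $G=G_1\supset\dots\supset G_{D+2}$ with
$$\operatorname{diam}G_{i+1}\le\tfrac18\operatorname{diam}G_i,\qquad|G_{D+2}|\ge2 .$$
Fix $x_0\in G_{D+2}$. Let $x_i$ be a point of $G_i$ farthest from $x_0$, and put $\delta_i:=|x_i-x_0|$. Then $\delta_i\ge\frac12\operatorname{diam}G_i$, so $0<\delta_{i+1}\le\delta_i/4$. It follows that the balls $B(x_i,\delta_i/2)$ are disjoint.

At most one of these balls contains $a$. Keep $D+1$ indices for which the ball does not contain $a$. For these, (3.8) gives $r(x_i)\ge\delta_i/4$. Thus the balls $B_i:=B(x_i,\delta_i/4)$ are light, and they lie in $B(a,3/8)$.

Let $\zeta_i$ be a standard bump compactly supported in $B_i$, with $\zeta_i(x_i)=1$. There are $D+1$ of them, so some nontrivial combination $\zeta=\sum b_i\zeta_i$ satisfies the $D$ conditions
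$$\int\zeta\pi\,d\mu=0\quad\text{for all polynomials }\pi\text{ of degree at most }k .$$
Divide $\zeta$ by a coefficient of largest absolute value. Then $|b_i|\le1$ for all $i$, and $\zeta(x_i)=1$ for some $i$.

Let $\|w\|_W\le1$, and let $\pi$ be the Taylor polynomial of $w$ of degree $k$ at $x_0$. We have $|w-\pi|\le C\delta_i^\lambda$ on $B_i$, and $\nabla^\ell\pi=0$. Since $\delta_i<1$, the estimate (3.2) gives $\|\zeta_i(w-\pi)\|_W\le C$. By (3.7),
$$\Big|\int\zeta w\,d\mu\Big|=\Big|\sum_ib_i\int\zeta_i(w-\pi)\,d\mu\Big|\le C\tau^{1/2}\le CN^{-1/2}.\qquad\square$$

*Proof of Theorem 2.3.* Write $g=\pi+\sum_{x\in X}c_xq_x$ with $\pi\in\mathcal P$. Put
$$\mu:=\sum_{x\in X}c_x(\delta_x+\varepsilon\delta_{-x}),\qquad Y':=Y\cup(-Y)\cup Y_0,$$
where $\delta_x$ is the unit mass at $x$. Then $|Y'|\le4m$.

Let $w\in W$ vanish near $Y'$. The function $v(\theta):=w(\theta)+\varepsilon w(-\theta)$ belongs to $F$ and vanishes on $Y$. By Lemma 3.1, $v=R\varphi$ with $\varphi\perp\mathcal P$ and $\|\varphi\|\le C\|w\|_W$. In particular, $\varphi\perp V(Y)$. Hence
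$$\Big|\int w\,d\mu\Big|=|\langle g,\varphi\rangle|=|\langle g-g^*,\varphi\rangle|\le C\|g-g^*\|\,\|w\|_W .$$

Fix any $b>\|g-g^*\|$. If $B\ge8M$, Lemma 3.3 applies to $X$, $Y'$ and $\mu/(Cb)$. Let $\bar x$ and $\zeta$ be the point and the function that it provides, and put
$$g':=\sum_{x\in X}c_x\big(\zeta(x)+\zeta(-x)\big)q_x .$$
The support of $\zeta$ has diameter less than one, so $\zeta(-\bar x)=0$. Therefore $g-g'\in V(X\setminus\{\bar x\})$. For any $\varphi\in H$ the function $R\varphi$ has parity $\varepsilon$, and so
$$|\langle g',\varphi\rangle|=\Big|\int\zeta\,E(R\varphi)\,d\mu\Big|\le Cb|X|^{-1/2}\|\varphi\| .$$
Thus
$$\min_{x\in X}\operatorname{dist}\big(g,V(X\setminus\{x\})\big)\le\|g'\|\le Cb|X|^{-1/2}.$$
Let $b$ decrease to $\|g-g^*\|$. This proves Theorem 2.3 and completes the proof of Theorem 2.1. $\square$

The same method applies to kernel interpolation. For greedy methods in that setting, see [WSH].

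**Remark 3.1.** *Let $H$ be the Sobolev space $H^{s}(\mathbb R^d)$, $s=k+(d+1)/2$, with any equivalent Hilbert norm, and let $\mathcal K$ be its reproducing kernel. Theorem 2.1 and Corollaries 2.1 and 2.2 hold for $\mathcal D=\{\mathcal K(\cdot,x):x\in\mathbb R^d\}$ and $\mathcal P=\{0\}$. The constants now depend on the norm equivalence instead of $\kappa$.*

Here $R$ is the identity, $F=H$, $Y_0=\emptyset$, and no symmetrization is needed. If $d$ is odd, take $n=d$ and let $E$ be the identity. If $d$ is even, take $n=d+1$ and define $E$ by the Fourier multiplier $\psi((1+|\xi|)v)$. The proofs of Theorems 2.2 and 2.3 are otherwise unchanged.

This covers the Matérn kernels of half-integer order, and $P_Xf$ is then the kernel interpolant of $f$. If $f$ represents an integration functional, $e(X)^{1/2}$ is the worst-case error of the best cubature formula with nodes $X$. In the limit $j\to\infty$, the error of the algorithm with $Cm$ nodes is at most that of the optimal formula with $m$ nodes.
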